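# Double Quasi-Horn Functions and Decision Lists

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eiter, Ibaraki and Makino proved that, up to renaming, a Boolean function and its complement are both Horn exactly if the function is a 1-decision list. We ask what remains of this theorem if the function is $k$-quasi-Horn and its complement is $l$-quasi-Horn. We show that every such function of $n$ variables has a decision list whose terms contain $O(kl\log n)$ literals. For all positive integers $(k,l)\neq(1,1)$ and all $n\ge (kl)^{20}$, this bound is optimal up to an absolute constant, even as a bound on the threshold degree. Thus the double Horn case is the only one in which the terms can be bounded independently of $n$. For $k\ge2$ and $l\ge4$, shortest decision lists with arbitrary terms have worst-case length $n^{\Theta(kl\log n)}$. As an application, refining a violator space of fixed dimension $d\ge 2$ to an LP-type problem requires dimension $\Theta(\log n)$ in the worst case.

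**Keywords**: Decision lists, double Horn functions, quasi-Horn formulas, threshold degree, violator spaces

## 1 Introduction

A decision list, as introduced by Rivest [18], evaluates a Boolean function by scanning a sequence of terms and returning the value attached to the first one that is satisfied. Its *width* is the largest number of literals in a term. Width controls the running time of Rivest's learning algorithm, and it bounds the degree needed to represent the function as the sign of a polynomial. It is therefore useful to know which properties of a function force a small width.

For width one, Eiter, Ibaraki and Makino [7] found such a property. A function is *double Horn* [6] if both it and its complement have a DNF with at most one negative literal per term. They showed that the renamings of these functions are precisely the 1-decision lists. In their discussion of generalizations, they saw no corresponding link between Horn functions and lists of larger width [7, Section 3.2].

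However, the Horn condition has a parameter of its own. A clause is *$k$-quasi-Horn* if it has at most $k$ positive literals (cf. [1]), and dually a term is $k$-quasi-Horn if it has at most $k$ negative literals. This suggests the following question.

> If $f$ has a $k$-quasi-Horn DNF and $\overline f$ has an $l$-quasi-Horn DNF, how wide must a decision list for $f$ be?

We are not aware of earlier work on this question, but neighboring results suggest a bound in terms of $k$ and $l$ alone. A list of width $k$ with only negative literals satisfies the hypothesis with $l=k$, and [7] gives the converse for $k=1$. If literals of both signs are counted, we obtain the functions of bounded certificate complexity, which even have decision trees of bounded depth; see [4] for a recent study. Moreover, our functions have total influence $O(k+l)$ under every $p$-biased measure, in the normalization of Filmus and Minzer [9]. By their theorem, which extends one of Liu and Meng [15], the functions are *approximated* under such a measure by lists of bounded width.

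For exact representation, on the other hand, even a polylogarithmic bound is not evident. The theorem of Ehrenfeucht and Haussler [5] gives one if both DNFs are short, but quasi-Horn DNFs may need exponentially many terms.

We obtain the following results, where $1\le k\le l$.

- Width $2kl\log(n+1)+k+l$ always suffices.
- There is an explicit Horn function with a 2-quasi-Horn complement whose threshold degree exceeds $\frac12\log n$. Thus the least possible relaxation of the double Horn property already destroys bounded width.
- For every $(k,l)\ne(1,1)$ and $n\ge(kl)^{20}$, the largest width and the largest threshold degree are both $\Theta(kl\log n)$, with absolute constants.
- If terms of any size are allowed, lists of length $(n+1)^l+1$ suffice for $k=1$. For $k\ge2$ and $l\ge4$ the worst-case length is $n^{\Theta(kl\log n)}$, although each function is specified by at most $(n+1)^{k+l}$ of its values.
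- Every violator space [10] of fixed dimension $d\ge2$ is refined by an LP-type problem of dimension $O(\log n)$, and this is optimal.

Section 2 fixes notation and describes the functions semantically. Section 3 determines width and threshold degree, and Section 4 treats length. Section 5 contains the application to violator spaces, and Section 6 lists what remains open.

## 2 Preliminaries

We identify a vector in $\{0,1\}^n$ with the set $Z$ of its 1-components, and call $Z$ *true* or *false* according to $f(Z)$. For a set $P$, let $x_P=\bigwedge_{i\in P}x_i$; in particular, $x_\emptyset=\top$. We write $\log$ for the binary logarithm. Note that at most $(n+1)^j$ sets have at most $j$ elements.

A *decision list* is a sequence $(\tau_1,b_1),\dots,(\tau_r,b_r)$ of terms and bits with $\tau_r=\top$. Its value on $Z$ is $b_i$ for the least $i$ such that $Z$ satisfies $\tau_i$, and its *length* is $r$. It is *monotone* if all its literals are positive (cf. [12]). We denote by $w(f)$ the least width of a list for $f$, by $w^+(f)$ the least width of a monotone list, and by $\mathit{len}(f)$ the least length of a list.

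A real polynomial *sign-represents* $f$ if it is positive on true vectors and negative on false vectors. The least degree of such a polynomial is the *threshold degree* $\deg_\pm(f)$. A decision list is sign-represented by $\sum_i(2b_i-1)2^{-i}\tau_i$, and hence

$$\deg_\pm(f)\le w(f)\le w^+(f). \tag{2.1}$$

It is convenient to reverse the polarity of all variables, so that we count positive literals.

**Definition 2.1** For $k,l\ge1$, let $\mathcal C_{k,l}$ be the class of functions $f$ such that $f$ has a DNF with at most $k$ positive literals per term and $\overline f$ has a DNF with at most $l$ positive literals per term. We write $\mathcal C_{k,l}(n)$ for its members with $n$ variables, some of which may be irrelevant.

The measures $w$, $\mathit{len}$ and $\deg_\pm$ are invariant under changing the polarity of variables. Our results on them therefore hold for the original polarity and for the renaming closure as well. Complementing $f$ exchanges $k$ and $l$, so we assume $k\le l$. In this notation, [7, Theorem 3.4] says that $f\in\mathcal C_{1,1}$ if and only if $w^+(f)\le1$.

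Call $A\subseteq Z$ a *core* of $Z$ if $f(Y)=f(Z)$ for all $Y$ with $A\subseteq Y\subseteq Z$.

**Lemma 2.1** *A function is in $\mathcal C_{k,l}$ if and only if every true set has a core of size at most $k$ and every false set has a core of size at most $l$.*

**Proof**. If $Z$ satisfies a term of a DNF for $f$ or $\overline f$, then the positive variables of this term form a core of $Z$. Conversely, a core $A$ of $Z$ yields the term $x_A\wedge\bigwedge_{i\notin Z}\overline x_i$. This term is satisfied by $Z$, and $f$ is constant on it. □

Let $f\circ g$ result from $f$ by replacing each variable with a copy of $g$ on its own block of variables.

**Lemma 2.2** *If $f\in\mathcal C_{k,l}$ and $g$ has a positive DNF with at most $s$ literals per term, then $f\circ g\in\mathcal C_{sk,sl}$.*

**Proof**. Given an input $X$, let $Z$ be the set of blocks on which $g$ is true, and let $A$ be a core of $Z$. Choose one satisfied term in each block of $A$. On any subset of $X$ that contains the variables of these terms, the set of true blocks lies between $A$ and $Z$. Hence $X$ has a core of size at most $s|A|$. □

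The members of $\mathcal C_{k,l}$ have short descriptions, much like the functions of low sensitivity in [11].

**Proposition 2.3** *Within $\mathcal C_{k,l}(n)$, a function is determined by its values on the sets of size at most $k+l$.*

**Proof**. We claim that $f(Z)=1$ if and only if some $A\subseteq Z$ with $|A|\le k$ satisfies $f(A\cup B)=1$ for all $B\subseteq Z$ with $|B|\le l$. If $Z$ is true, a smallest core serves as $A$. If $Z$ is false, a smallest core $B$ refutes every $A$. □

## 3 Width and Threshold Degree

### 3.1 The main result

**Theorem 3.1** *There is an absolute constant $c>0$ such that the following holds for all $1\le k\le l$ with $l\ge2$.*

(i) *Every $f\in\mathcal C_{k,l}(n)$ satisfies $w^+(f)\le 2kl\log(n+1)+k+l$.*

(ii) *If $n\ge(kl)^{20}$, then some $f\in\mathcal C_{k,l}(n)$ satisfies $\deg_\pm(f)\ge c\,kl\log n$.*

By (2.1), the maxima of $\deg_\pm$, $w$ and $w^+$ over $\mathcal C_{k,l}(n)$ are thus all $\Theta(kl\log n)$. Part (i) is proved in Section 3.2 and part (ii) in Section 3.3.

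Both parts use the following form of Rivest's greedy argument [18]. Call a nonempty family $\mathcal S$ of sets a *$t$-obstruction* for $f$ if every set of size at most $t$ that is contained in a member of $\mathcal S$ is contained both in a true member and in a false member.

**Lemma 3.2** *We have $w^+(f)>t$ if and only if $f$ has a $t$-obstruction.*

**Proof**. Let $\mathcal S$ be a $t$-obstruction. In any monotone list of width at most $t$, consider the first term that is satisfied by a member of $\mathcal S$. It determines the output on both a true and a false member. Hence the list does not represent $f$.

Suppose that there is no $t$-obstruction, and start with the family $\mathcal S$ of all sets. While $\mathcal S\neq\emptyset$, there is a set $P$ with $|P|\le t$ such that some members of $\mathcal S$ contain $P$ and all of these have the same value $b$. Append $(x_P,b)$ to the list and delete these members from $\mathcal S$. The empty set is deleted only when $P=\emptyset$, so the last term is $\top$. The resulting list represents $f$. □

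### 3.2 The upper bound

We let the cores of true sets compete against those of false sets. The halving argument is in the spirit of Yannakakis's protocol for cliques and stable sets [19] and of Cai's proof that $\mathrm S_2^p\subseteq \mathrm{ZPP}^{\mathrm{NP}}$ [2].

**Proof of Theorem 3.1(i)**. Fix a smallest core $A(Z)$ for every set $Z$, and let $\mathcal S$ be any nonempty family. For a set $P$ and $\beta\in\{0,1\}$, put

$$W_\beta(P)=\{A(Z)\mid Z\in\mathcal S,\ P\subseteq Z,\ f(Z)=\beta\}.$$

These families can only shrink when $P$ grows. Starting from $P=\emptyset$, we enlarge $P$, keeping it inside some member of $\mathcal S$, until one of the two families is empty.

Suppose that both are nonempty. Consider the matrix with rows $A\in W_1(P)$, columns $B\in W_0(P)$ and entries $f(A\cup B)$.

Case 1: At least half of the entries are 1. Choose a row $A$ in which at least half of the entries are 1, and replace $P$ by $P\cup A$. By the definition of $W_1(P)$, the new set is contained in a member of $\mathcal S$. If a false member $Z$ contains $P\cup A$, then $A(Z)\subseteq A\cup A(Z)\subseteq Z$, and hence $f(A\cup A(Z))=0$. Therefore $|W_0(P\cup A)|\le|W_0(P)|/2$.

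Case 2: More than half of the entries are 0. Choose a column $B$ in which at least half of the entries are 0, and replace $P$ by $P\cup B$. Symmetrically, the new set is contained in a member of $\mathcal S$, and $|W_1(P\cup B)|\le|W_1(P)|/2$.

Since $|W_0(\emptyset)|\le(n+1)^l$, Case 1 occurs at most $l\log(n+1)+1$ times, and it adds at most $k$ elements each time. Case 2 occurs at most $k\log(n+1)+1$ times and adds at most $l$ elements each time. The final set $P$ thus has size at most $t=\lfloor 2kl\log(n+1)+k+l\rfloor$, and it shows that $\mathcal S$ is not a $t$-obstruction. The result follows from Lemma 3.2. □

In particular, Rivest's algorithm PAC learns $\mathcal C_{k,l}$ in time $n^{O(kl\log n)}$ for fixed accuracy and confidence.

### 3.3 The lower bounds

**An explicit Horn function.** The terms of a decision list are linearly ordered, whereas the priorities among cores may be cyclic. We nest such cycles as Israeli and Li [13] do for bounded time-stamps. We use cycles of length four, because an inconsistent configuration is then witnessed by just two elements.

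We define a set $H_h$ of $2\cdot4^h$ variables, a function $f_h$ on its subsets, and an auxiliary map $V_h:2^{H_h}\to2^{H_h}$. Let $H_0=\{0,1\}$, let $f_0(Z)=1$ exactly for $Z=\{1\}$, and let $V_0(Z)=H_0\setminus Z$.

For $h\ge1$, let $H_h=\mathbb Z_4\times H_{h-1}$, and write $Z_i=\{u\mid(i,u)\in Z\}$. Every $Z\subseteq H_h$ is of exactly one of three kinds.

(1) $Z$ is empty. Put $f_h(Z)=0$ and $V_h(Z)=H_h$.

(2) $Z$ is *split*, i.e., $Z_i$ and $Z_{i+2}$ are nonempty for some $i$. Put $f_h(Z)=0$ and $V_h(Z)=\emptyset$.

(3) There is a unique $i$, the *leader* of $Z$, with $Z_i\ne\emptyset$ and $Z_{i+1}=Z_{i+2}=\emptyset$. Put

$$f_h(Z)=f_{h-1}(Z_i),\qquad V_h(Z)=\big(\{i\}\times V_{h-1}(Z_i)\big)\cup\big(\{i+1,i+2\}\times H_{h-1}\big).$$

**Lemma 3.3** *The following holds for all $Y\subseteq Z\subseteq H_h$.*

(a) *$Z\cap V_h(Z)=\emptyset$.*

(b) *If $Z\cap V_h(Y)=\emptyset$, then $V_h(Z)=V_h(Y)$ and $f_h(Z)=f_h(Y)$.*

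(c) *Some $A\subseteq Z$ with $|A|\le2$ satisfies $V_h(A)=V_h(Z)$. If $Z$ is true, we may take $|A|=1$.*

**Proof**. We use induction on $h$. For $h=0$, (a) is clear, the hypothesis of (b) forces $Y=Z$, and (c) holds with $A=Z$. Let $h\ge1$. Part (a) follows directly from the definition and the induction hypothesis.

For (b), if $Y$ is empty then so is $Z$, and if $Y$ is split then so is $Z$. If $Y$ has leader $i$, then $Z_{i+1}=Z_{i+2}=\emptyset$, so $Z$ also has leader $i$. Moreover $Z_i\cap V_{h-1}(Y_i)=\emptyset$, and the induction hypothesis applies.

For (c), take $A=\emptyset$ if $Z$ is empty, and take two elements witnessing the split if $Z$ is split. If $Z$ has leader $i$, let $A'\subseteq Z_i$ be given by induction. By (a) we have $V_{h-1}(Z_i)\neq H_{h-1}=V_{h-1}(\emptyset)$, and hence $A'\ne\emptyset$. Thus $A=\{i\}\times A'$ has leader $i$ and is as required. □

The degree bound uses the cancellation behind the Prouhet–Thue–Morse sequence.

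**Theorem 3.4** *We have $f_h\in\mathcal C_{1,2}$ and $\deg_\pm(f_h)\ge h+1=\frac12(1+\log|H_h|)$.*

**Proof**. Let $A\subseteq Z$ be as in (c). By (a), every set between $A$ and $Z$ is disjoint from $V_h(A)$, so by (b) it has the value $f_h(A)$. Hence $A$ is a core of $Z$, and $f_h\in\mathcal C_{1,2}$.

For $\beta\in\{0,1\}$ we construct a distribution $\mu_h^\beta$ on nonempty sets of value $\beta$ such that

$$\pi_h^\beta(S):=\Pr_{Z\sim\mu_h^\beta}[S\subseteq Z]\quad\text{does not depend on }\beta\text{ if }|S|\le h. \tag{3.1}$$

Let $\mu_0^\beta$ be concentrated on $\{\beta\}$. To sample from $\mu_h^\beta$, choose $i\in\mathbb Z_4$ uniformly, draw $Z_i$ from $\mu_{h-1}^\beta$, draw $Z_{i-1}$ independently from $\mu_{h-1}^{1-\beta}$, and leave the other two parts empty. Then $Z$ has leader $i$ and value $\beta$.

Statement (3.1) is trivial for $S=\emptyset$. If exactly one part $S_j$ is nonempty, then

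$$\pi_h^\beta(S)=\tfrac14\big(\pi_{h-1}^\beta(S_j)+\pi_{h-1}^{1-\beta}(S_j)\big),$$

which does not depend on $\beta$. If at least two parts are nonempty, then each part has at most $h-1$ elements. Given $i$, the probability of $S\subseteq Z$ is 0 if $S_{i+1}$ or $S_{i+2}$ is nonempty, and is $\pi_{h-1}^\beta(S_i)\,\pi_{h-1}^{1-\beta}(S_{i-1})$ otherwise. By induction, it does not depend on $\beta$. This proves (3.1).

Consequently, a polynomial of degree at most $h$ has the same expectation under $\mu_h^0$ and $\mu_h^1$. It therefore cannot sign-represent $f_h$. □

**Example 3.1** Write $x_i$ and $y_i$ for the variables $(i,0)$ and $(i,1)$ of $H_1$. Then

$$f_1=\bigvee_{i\in\mathbb Z_4}y_i\,\overline x_i\,\overline x_{i+1}\,\overline y_{i+1}\,\overline x_{i+2}\,\overline y_{i+2}.$$

The four true sets $\{x_{i-1},y_i\}$ partition the variables, and so do the four false sets $\{y_{i-1},x_i\}$. Hence $f_1$ is not a threshold function. The next function, $f_2$, has 32 variables and is not a 2-decision list. □

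**The factor $kl$.** Replacing variables by conjunctions increases width by a factor of at most their size. To gain the product $kl$, we also use the fact that there are many more cores than variables. The priorities are chosen at random, as in Erdős's tournaments in which every small set is dominated [8].

**Lemma 3.5** *There is an absolute constant $q_0$ with the following property. Let $k\le l$ and $l\ge4$, and let $q\ge\max\{q_0,(kl)^4\}$ be an integer. Put*

$$s_0=\lfloor l/4\rfloor,\qquad s_1=\min\{k,s_0\},\qquad t=\lfloor\tfrac12s_0s_1\log q\rfloor.$$

*Then some $f\in\mathcal C_{k,l}$ with at most $q^2$ variables has $w^+(f)>t$.*

**Proof**. For each $\beta\in\{0,1\}$, take $t+1$ arrays of variables with $s_\beta$ rows and $q$ columns, called *$\beta$-boxes*. All boxes are disjoint. Since $t\le q^{1/4}\log q$ and $s_0+s_1\le q^{1/4}$, there are at most $q^2$ variables if $q_0$ is large.

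A *$\beta$-rule* is a set consisting of one variable from each row of a single $\beta$-box. A set is *thin* if it meets every $\beta$-box in at most $s_\beta$ elements, for both values of $\beta$. A thin set contains at most one rule from each box.

For each pair of a 0-rule and a 1-rule, decide by an independent fair coin which of the two *beats* the other. We claim that the following holds with positive probability.

$(*)$ For each $\beta$, each $\beta$-box and each thin set $P$ with $|P|\le t$, some rule of the box beats all $(1-\beta)$-rules contained in $P$.

Indeed, $P$ contains at most $t/s_{1-\beta}\le\frac12s_\beta\log q$ such rules. Each of the $q^{s_\beta}$ rules of the box therefore succeeds with probability at least $q^{-s_\beta/2}$, independently of the others. All of them fail with probability at most $\exp(-\sqrt q)$. The number of choices for the box and for $P$ is at most

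$$2(t+1)(q^2+1)^t=\exp\big(O(q^{1/4}\log^2q)\big).$$

The claim follows for large $q_0$. Fix an outcome that satisfies $(*)$.

Call $Z$ *cyclic* if it contains four rules $A,B,A',B'$ each of which beats the next in cyclic order. Define $f(Z)=1$ if and only if $Z$ is not cyclic and contains a 1-rule that beats all 0-rules contained in $Z$.

We first show that $f\in\mathcal C_{k,l}$. For a true set, the 1-rule in the definition is a core of size $s_1\le k$. For a cyclic set, the union of the four rules is a core of size at most $2s_0+2s_1\le l$. A set that contains no 1-rule has the empty core.

In the remaining case, $Z$ is false, is not cyclic, and contains a 1-rule. For each 1-rule $A\subseteq Z$, let $N(A)$ be the family of 0-rules in $Z$ that $A$ beats. These families form a chain, since $B\in N(A)\setminus N(A')$ and $B'\in N(A')\setminus N(A)$ would give the cycle $A,B,A',B'$. As $Z$ is false, the largest of them misses some 0-rule $B\subseteq Z$. Then $B$ beats all 1-rules in $Z$, so it is a core of size $s_0\le l$.

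Finally, the thin sets that are not cyclic form a $t$-obstruction. This family contains $\emptyset$ and is closed under subsets. Let $P$ be a member with $|P|\le t$, and let $\beta\in\{0,1\}$. Some $\beta$-box is disjoint from $P$. Choose a rule $R$ in this box according to $(*)$. Then $P\cup R$ is thin, its only new rule is $R$, and no rule in it beats $R$. Hence $P\cup R$ is not cyclic and $f(P\cup R)=\beta$. Lemma 3.2 now gives $w^+(f)>t$. □

**From monotone width to threshold degree.** Minsky and Papert [16] showed that a conjunction of $t+1$ sufficiently long disjunctions on disjoint variables has threshold degree greater than $t$. The next lemma replaces the conjunction by any function of monotone width greater than $t$. We use their symmetrization, and Markov's inequality [3] in the manner of [17]. The inequality states that a polynomial $r$ of degree at most $t$ satisfies $\max_{[0,m]}|r'|\le(2t^2/m)\max_{[0,m]}|r|$.

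**Lemma 3.6** *Let $f$ have $n$ variables, let $w^+(f)>t\ge1$, and put $m=36nt^3$. Then $\deg_\pm(f\circ\mathrm{OR}_m)>t$.*

**Proof**. Suppose that a polynomial of degree at most $t$ sign-represents $f\circ \mathrm{OR}_m$. Averaging over the permutations within each block gives a polynomial $p(z_1,\dots,z_n)$ of degree at most $t$ in the block sums. On the grid $G=\{0,\dots,m\}^n$, it is positive if the support of $z$ is true and negative if the support is false.

Write $p=\sum_{|U|\le t}p_U$, where $p_U$ collects the monomials whose set of variables is exactly $U$. Let $\|p_U\|=\max_G|p_U|$, and put $\rho=3t$ and $\varepsilon=4t^2/m$. Then $\rho\varepsilon=1/(3n)$.

Consider a univariate polynomial $r$ of degree at most $t$ with $r(0)=0$ and $|r|\le R$ on $\{0,\dots,m\}$. Let $M=\max_{[0,m]}|r|$. Markov's inequality gives $M\le R+t^2M/m$, so $M\le2R$. A second application gives $|r(1)|\le\varepsilon R$. Since $p_U$ vanishes whenever $z_i=0$ for some $i\in U$, we may apply this to one coordinate after another and obtain

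$$|p_U(z)|\le\varepsilon^{|J|}\|p_U\|\quad\text{if }z\in G,\ J\subseteq U\text{ and }z_i=1\text{ for all }i\in J. \tag{3.2}$$

Let $\mathcal S$ be a $t$-obstruction. Among the sets of size at most $t$ that are contained in a member of $\mathcal S$, choose $P$ with $\rho^{-|P|}\|p_P\|$ maximal. This maximum is positive, since $p$ does not vanish at the characteristic vector of a member of $\mathcal S$. Choose $z^*\in G$ with $|p_P(z^*)|=\|p_P\|$. Necessarily $z_i^*\ge1$ for all $i\in P$.

Let $Z\in\mathcal S$ contain $P$. Define $z$ to be $z^*$ on $P$, to be 1 on $Z\setminus P$, and to be 0 elsewhere. Its support is $Z$, so only sets $U\subseteq Z$ contribute to $p(z)$. For these, (3.2) and the choice of $P$ give

$$|p_U(z)|\le\varepsilon^{|U\setminus P|}\rho^{|U|-|P|}\|p_P\|=(\rho\varepsilon)^{|U\setminus P|}\rho^{-|P\setminus U|}\|p_P\|.$$

Summing over $U\ne P$, we obtain

$$|p(z)-p_P(z^*)|\le\Big(\big(1+\tfrac1{3n}\big)^n\big(1+\tfrac1{3t}\big)^t-1\Big)\|p_P\|\le(e^{2/3}-1)\|p_P\|<\|p_P\|.$$

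Thus $p(z)$ has the sign of $p_P(z^*)$ for every such $Z$. But $Z$ can be chosen true as well as false, a contradiction. □

**Proof of Theorem 3.1(ii)**. Since $\mathcal C_{1,2}\subseteq\mathcal C_{k,l}$, Theorem 3.4 with $h=\lfloor\frac12(\log n-1)\rfloor$ gives a function in $\mathcal C_{k,l}(n)$ of threshold degree at least $\frac12(\log n-1)$. This proves the statement as long as $kl$ is below any given absolute constant. We may therefore assume that $kl$ is large, and in particular that $l\ge4$.

Put $q=\lfloor n^{1/5}\rfloor\ge(kl)^4$, take $f$ and $t$ from Lemma 3.5, and apply Lemma 3.6. Here $m\le36q^2t^3\le q^3$, because $t\le q^{1/4}\log q$ and $q$ is large. Hence $f\circ\mathrm{OR}_m$ has at most $q^5\le n$ variables, and it belongs to $\mathcal C_{k,l}$ by Lemma 2.2. Since $s_0\ge l/7$ and $s_1\ge k/7$, its threshold degree is at least

$$t+1>\tfrac1{98}\,kl\log q=\Omega(kl\log n).\qquad\square$$

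## 4 Length of Decision Lists

A wide list may still be short, and Proposition 2.3 shows that no counting argument excludes lists of polynomial length for fixed $k$ and $l$. Such lists do exist if one side is Horn.

**Proposition 4.1** *Every $f\in\mathcal C_{1,l}(n)$ satisfies $\mathit{len}(f)\le(n+1)^l+1$.*

**Proof**. For each false set $B$ with $|B|\le l$, let $\tau_B$ be the conjunction of $x_B$ and all $\overline x_i$ such that $f(B\cup\{i\})=1$. A false set with core $B$ satisfies $\tau_B$. If a true set $Z$ contains $B$ and has a core $A$ with $|A|\le1$, then $f(A\cup B)=1$. Hence $A=\{i\}$, where $\overline x_i$ occurs in $\tau_B$, and $Z$ falsifies $\tau_B$. The pairs $(\tau_B,0)$, followed by $(\top,1)$, therefore represent $f$. □

For larger parameters, the bound obtained by counting the terms of width $O(kl\log n)$ has the right exponent. We pass from degree to the number of terms by a substitution, following the approach of Krause and Pudlák [14]. The substituted function is positive, so that Lemma 2.2 applies.

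**Theorem 4.2** *Let $2\le k\le l$, $l\ge4$ and $n\ge(kl)^{40}$. The maximum of $\mathit{len}(f)$ over $\mathcal C_{k,l}(n)$ is $n^{\Theta(kl\log n)}$. The lower bound also holds for the number of summands in a real linear combination of arbitrary terms that sign-represents $f$.*

**Proof**. The upper bound follows from Theorem 3.1(i), since no term needs to occur twice. By the representation used for (2.1), it suffices to prove the lower bound for linear combinations.

Put $N=\lfloor\sqrt n\rfloor$ and $m=\lfloor N/2\rfloor$. Theorem 3.1(ii) gives a function $f\in\mathcal C_{\lfloor k/2\rfloor,\lfloor l/2\rfloor}(N)$ of threshold degree $D=\Omega(kl\log n)$. Let $g=y_1y_1'\vee\dots\vee y_my_m'$. Then $f\circ g$ has at most $n$ variables, and it belongs to $\mathcal C_{k,l}$ by Lemma 2.2.

We restrict $f\circ g$ at random, making all choices uniformly and independently. In each block, declare one of the $m$ pairs *special*. In every pair, choose one variable and set it to 1. Set the other variable to 0, unless the pair is special, in which case it remains free. The restricted function is always $f$.

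Fix a term $\tau$, and consider a block in which $\tau$ involves $r\ge1$ pairs. Each involved pair that is not special falsifies $\tau$ with probability at least $\frac12$, independently of the other pairs. Therefore:

- with probability at most $\frac12$, the block does not falsify $\tau$ and its special pair is not involved;
- with probability at most $(r/m)2^{-(r-1)}\le1/m$, the block does not falsify $\tau$ and its special pair is involved.

Let $X$ be the number of blocks whose special pair is involved in $\tau$, and let $I$ be the indicator that $\tau$ is not falsified. By independence of the blocks, $\mathbb E[I\,(m/2)^X]$ is a product of factors each of which is at most $\frac12+\frac m2\cdot\frac1m=1$. Hence $\tau$ restricts to a nonzero term with at least $D$ literals with probability at most $(m/2)^{-D}$.

If fewer than $(m/2)^D$ terms sufficed to sign-represent $f\circ g$, some restriction would thus give a polynomial of degree less than $D$ that sign-represents $f$. This is impossible, and $(m/2)^D=n^{\Omega(kl\log n)}$. □

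## 5 An Application to Violator Spaces

Cyclic priorities also occur in abstract optimization. A *violator space* [10] on a finite set $H$ is a map $V:2^H\to2^H$ such that

- $Z\cap V(Z)=\emptyset$ for all $Z$, and
- $Y\subseteq Z$ and $Z\cap V(Y)=\emptyset$ imply $V(Z)=V(Y)$.

An *LP-type problem* is a map $\omega$ from $2^H$ to a linearly ordered set such that, for all $Y\subseteq Z$ and $x\in H$,

- $\omega(Y)\le\omega(Z)$, and
- $\omega(Y)=\omega(Z)<\omega(Z\cup\{x\})$ implies $\omega(Y)<\omega(Y\cup\{x\})$.

In both cases, the *dimension* is the least $d$ such that every set has a subset of size at most $d$ with the same value.

Gärtner, Matoušek, Rüst and Škovroň [10] showed that LP-type problems correspond to the acyclic violator spaces, and that cyclic violator spaces exist. We can now determine what it costs to remove the cycles. Say that $\omega$ *refines* $V$ if $Y\subseteq Z$ and $\omega(Y)=\omega(Z)$ imply $V(Y)=V(Z)$. Solving $\omega$ then also solves $V$.

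**Theorem 5.1** *Every violator space of dimension $d\ge1$ on $n$ elements is refined by an LP-type problem of dimension at most $4d^2\ln(n+1)$. For $n=2\cdot4^h$, there is a violator space of dimension at most $2$ all of whose LP-type refinements have dimension at least $\frac12(1+\log n)$.*

**Proof**. By Lemma 3.3, $V_h$ is a violator space of dimension at most 2. Let $\omega$ be a refinement of dimension $t$. List the pairs $(x_A,f_h(A))$ with $|A|\le t$ by nonincreasing $\omega(A)$, placing $A=\emptyset$ last. The first set $A$ contained in a given $Z$ has $\omega(A)=\omega(Z)$. Hence $V_h(A)=V_h(Z)$, and $f_h(A)=f_h(Z)$ by Lemma 3.3(a) and (b). The list thus represents $f_h$, and Theorem 3.4 gives $t\ge h+1$.

For the upper bound we use the method of [5, 19] to build a decision tree that computes $V(Z)$ by asking whether elements belong to $Z$. At a node, call $W$ *live* if $W=V(Z)$ for some $Z$ consistent with the answers so far. Choose a subset $B_W$ of such a $Z$ with $|B_W|\le d$ and $V(B_W)=W$. Then $W$ contains no element known to be present, and $B_W$ contains none known to be absent.

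If only one value is live, the node is a leaf. Suppose that $r\ge2$ values are live. For distinct live $W$ and $W'$, either $B_W$ meets $W'$ or $B_{W'}$ meets $W$, since otherwise $W=V(B_W\cup B_{W'})=W'$. Hence some $B_W$ meets at least $(r-1)/2\ge r/4$ live values, and some $x\in B_W$ lies in at least $r/(4d)$ of them. This element has not been queried yet, and we query it. A positive answer leaves at most $(1-\frac1{4d})r$ live values. At most $(n+1)^d$ values are live at the root and at least one at each leaf, so every path has at most $4d^2\ln(n+1)$ positive answers.

Let $\omega(Z)$ be the string of answers on $Z$, ordered lexicographically with "present" above "absent". This map is monotone. Adding $x$ increases it exactly if $x$ is found absent on the path of $Z$, a condition that depends only on $\omega(Z)$. Thus $\omega$ is an LP-type problem. It refines $V$, because the leaf determines $V(Z)$. Finally, the elements found present form a subset of $Z$ with the same string of answers, which bounds the dimension. □

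## 6 Conclusion

The relationship between double Horn functions and decision lists extends to quasi-Horn functions, at the price of a logarithm. Width $\Theta(kl\log n)$ is sufficient and in the worst case necessary for every pair $(k,l)$ except the one studied in [7]. Polynomial threshold functions save at most a constant factor.

Some questions remain. Our results on length leave open the pairs $(2,2)$, $(2,3)$ and $(3,3)$, for which we do not know whether polynomial length suffices. For $\mathcal C_{1,2}$, we have only located the coefficient of $\log n$ in the width between $\frac12$ and 4. Finally, for fixed $k$ and $l$, Proposition 2.3 identifies a member of $\mathcal C_{k,l}$ with polynomially many membership queries. It is not clear whether the class can be learned in polynomial time from random examples alone.
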